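# When do restrictions on normal means and variances lower the minimax risk of estimating a standard deviation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a positive power of one standard deviation among several normal populations. The loss is scale invariant, smooth and strictly convex, and satisfies a tail condition. Many estimators are known to dominate the best affine equivariant estimator (BAEE) when the parameters are restricted. We ask when the improvement can be bounded away from zero, and how large it can then be. For an arbitrary restriction, we give a necessary and sufficient geometric condition for the BAEE to remain minimax. When the variances obey any partial order and the means lie in any set, we determine the reduction in minimax risk up to constant factors that do not depend on the restriction. It is comparable to a principal eigenvalue, and it is positive exactly when the set of means is porous in the relevant direction. The criterion is made explicit for the quadratic, entropy and symmetric losses, and for the Linex loss when the variance is estimated.

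**Keywords:** Decision theory; Restricted parameter space; Minimax risk; Relative risk improvement; Porous set.

## 1. Introduction

An experimenter may know that one instrument is more precise than another, that some means are positive, or that two instruments measure the same quantity. Such information can be used to improve estimates of variability. However, an estimator that dominates the usual one may have an improvement arbitrarily close to zero on part of the parameter space. It is therefore natural to ask which kinds of information guarantee an improvement, and of what size.

Most improved estimators of a variance descend from Stein [17], Brewster and Zidek [5] and Kubokawa [10]. Jana and Chakraborty [8] studied ordered standard deviations with a common mean. Mondal and Patra [15] treated powers of two ordered standard deviations when the means are unrestricted, nonnegative or ordered. They compared their estimators through the relative risk improvement (RRI) over the BAEE. Bajpai and Patra [1] studied ordered variances in scale mixtures of normal distributions.

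A second line of work, including Blumenthal and Cohen [4] and Kubokawa [11], shows that certain restrictions leave the minimax risk unchanged. The closest result to ours is that of Marchand and Strawderman [14]. Their sufficient condition is that images of the restricted space under the invariance group contain an increasing sequence of sets exhausting the full space. For a bounded normal mean with known small variance, Levit [12] and Bickel [3] showed that the reduction in minimax risk is asymptotically given by a Dirichlet eigenvalue. For a variance under an arbitrary restriction, we know of no earlier necessary and sufficient condition, nor of a determination of the size of the reduction.

We observe independent statistics
$$X_i\sim N_d(\mu_i,\sigma_i^2I),\qquad S_i\sim\sigma_i^2\chi^2_{\nu_i},\qquad i=1,\dots,m,$$
where $m,d,\nu_i\ge1$. The model of [15] has $m=2$ and $d=1$, after the square roots of the sample sizes are absorbed into $X_i$ and $\mu_i$. Fix an index $j$ and $k>0$. We estimate $\sigma_j^k$ under the loss $L(\delta/\sigma_j^k)$, and assume the following throughout.

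1. $L$ is twice continuously differentiable on $(0,\infty)$, with $L''>0$ and $L(1)=L'(1)=0$.
2. There is $c_0>0$ with $E[L'(c_0V^{k/2})V^{k/2}]=0$ for $V\sim\chi^2_{\nu_j}$. The BAEE is then $\delta_0=c_0S_j^{k/2}$.
3. Put $\tau_i=\log\sigma_i$, $Y_i=\frac12\log S_i+\frac1k\log c_0$ and $\ell(z)=L(e^{kz})$. Let $f$ be the density of $Y_j-\tau_j$. For some $t_0\in(0,1]$, $\beta\in(0,\frac12]$ and $C<\infty$, the function
$$\omega(z)=1+\sup_{|t|\le t_0}(\ell+|\ell'|+|\ell''|)(z+t)$$
satisfies
$$\omega(z)f(z)\le C\min\{e^{2\beta z},e^{-(d+4)z}\}.\tag{1.1}$$

**Example 1.1.** The density $f(z)$ is proportional to $\exp(\nu_jz-c_0^{-2/k}e^{2z}/2)$. Hence the assumptions hold for:

- the quadratic loss $L_1(t)=(t-1)^2$;
- the entropy loss $L_2(t)=t-\log t-1$;
- the symmetric loss $L_3(t)=t+t^{-1}-2$ with $k<\nu_j$;
- the Linex loss $L_4(t)=e^{a(t-1)}-a(t-1)-1$, $a\neq0$, with $k=2$. Here $1-2ac_0=e^{-2a/(\nu_j+2)}$.

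Whenever we mention $L_3$ or $L_4$, these conditions on $k$ are understood.

Let $R_0$ be the constant risk of $\delta_0$. For a nonempty parameter set $\Theta$, define
$$G(\Theta)=R_0-\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta).$$
Thus $100\,G(\Theta)/R_0$ is the supremum of the RRIs that can be guaranteed on $\Theta$. The BAEE is minimax if and only if $G(\Theta)=0$. Our contributions are the following.

(i) For every $\Theta$, we characterize when $G(\Theta)=0$ (Theorem 2.3). The answer can depend on the loss. Knowing that the variance lies in a certain geometric progression lowers the minimax risk under $L_1,L_2,L_3$, but not under $L_4$.

(ii) For partially ordered variances and an arbitrary set of means, we determine $G$ up to constant factors (Theorem 3.1). The result holds at fixed sample sizes and needs no regularity of the set.

(iii) In the setting of (ii), we bound $G$ on both sides in terms of porosity and settle all convex sets of means. For two populations, neither a common mean nor an ordering of the variances lowers the minimax risk. Together they lower it for the larger standard deviation, but not for the smaller.

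We write the affine group as $H=\mathbb R^d\times\mathbb R$, with product
$$(x,y)(\xi,z)=(x+e^y\xi,\;y+z).$$
Lebesgue measure is invariant under right multiplication. Both the parameter $\theta=(\mu_i,\tau_i)_{i\le m}$ and the data $(X_i,Y_i)_{i\le m}$ are points of $H^m$. Invariance of the problem gives $G(P\Theta)=G(\Theta)$ for $P\in H^m$.

We write $\eta$ and $W$ for the parameters and data of the populations other than $j$. The density of $N_d(0,e^{2\tau}I)$ is $\phi_\tau$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $m,d,k,L$ and the $\nu_i$.

Section 2 treats arbitrary restrictions. Section 3 treats ordered variances with restricted means, and Section 4 gives examples. The main analytic estimate is proved in the Appendix.

## 2. Minimaxity of the BAEE of $\sigma_j^k$ under an arbitrary restriction

Let $p_\theta$ be the density of the data on $H^m$. For a measure $\pi$ on $H^m$, put
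$$p_\pi=\int p_\theta\,d\pi,\qquad q_\pi=\int\ell'(y_j-\tau_j)p_\theta\,d\pi,\qquad \bar p_\pi=\int\omega(y_j-\tau_j)p_\theta\,d\pi,$$
and $J(\pi)=\int q_\pi^2/\bar p_\pi$. Note that $|q_\pi|\le\bar p_\pi$. For a measure on $H$, the same notation refers to the $j$th sample alone.

Put $g=\ell'f$ and $Q(z)=\int_z^\infty g$. The function $g$ has integral zero and has the sign of $z$. So $Q$ is positive and obeys the bound in (1.1).

We begin with two lemmas, which bound $G$ from below and from above.

**Lemma 2.1.** *We have $G(\Theta)\ge\frac{t_0}2\inf_\pi J(\pi)$, where $\pi$ ranges over finitely supported priors on $\Theta$.*

**Proof:** For $|t|\le t_0$,
$$\ell(z+t)-\ell(z)\le t\ell'(z)+t^2\omega(z)/2.$$
Taking $t=-t_0q_\pi/\bar p_\pi$ shows that $\delta_0e^{kt}$ has $\pi$-average risk at most $R_0-t_0J(\pi)/2$.

Fix any parameter $\theta_0$. The functions $h$ with $e^{-kt_0}\le h\le e^{kt_0}$ form a convex, weakly compact subset of $L^2(p_{\theta_0})$. The average risk of $\delta_0h$ is affine in $\pi$ and convex in $h$. It is lower semicontinuous in $h$ by Fatou's lemma, hence weakly lower semicontinuous. For such a function on a compact convex set, Fan's minimax theorem [7] gives $\min_h\sup_\pi=\sup_\pi\min_h$. ∎

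**Lemma 2.2.** *Let $z$ be a real function on a measure space with measure $\Lambda$. Suppose that*
$$\int\ell'(z)\,d\Lambda=0,\qquad \int\omega(z)\,d\Lambda\le C_1,\qquad \Lambda(|z|\le C_1)\ge1/C_1.$$
*Then, for every function $h\ge0$ and constant $h_0\ge0$,*
$$\sup_t\int[\ell(z)-\ell(z+t)]h^2\,d\Lambda\le C\int(h-h_0)^2\omega(z)\,d\Lambda,$$
*where $C$ also depends on $C_1$.*

**Proof:** Write $\mathsf H^2$ for the last integral, which we may assume finite. Put $F(t)=\int[\ell(z+t)-\ell(z)]h^2d\Lambda$.

By convexity of $L$, the quantity $\ell(z+t)-\ell(z)-(e^{kt}-1)\ell'(z)/k$ is nonnegative. It is at least $ct^2$ when $|z|\le C_1$ and $|t|\le t_0$. Expanding $h^2$ about $h_0$ and using the Cauchy–Schwarz inequality gives
$$F(t)\ge ch_0^2t^2-|t|\big(2\sqrt{C_1}\,h_0\mathsf H+\mathsf H^2\big)\ge-C\mathsf H^2,\qquad |t|\le t_0.$$
If $\mathsf H\le c'h_0$ for a small constant $c'$, then $F(\pm t_0)\ge0=F(0)$. Convexity in $e^{kt}$ then gives $F(t)\ge0$ for $|t|>t_0$. If $\mathsf H>c'h_0$, then for all $t$,
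$$-F(t)\le\int\ell(z)h^2d\Lambda\le2C_1h_0^2+2\mathsf H^2\le C\mathsf H^2.\qquad∎$$

Call $E\subset H^m$ a *limit set* of $\Theta$ if there are $P_n\in H^m$ such that every point of $E$ is the limit of a sequence $\theta_n\in P_n\Theta$. This is a version of the weak tangents of fractal geometry.

Call a nonzero measure $\alpha\ge0$ on $\mathbb R$ *neutral* if
$$\int(1+\tau^2)^{-1}\alpha(d\tau)<\infty\quad\text{and}\quad g*\alpha\equiv0.$$
The second condition says that $\delta_0$ is the generalized Bayes rule based on $S_j$ when $\log\sigma_j$ has prior $\alpha$. Lebesgue measure is always neutral.

**Theorem 2.3.** *Let $\Theta\subset H^m$ be any nonempty set. The BAEE of $\sigma_j^k$ is minimax on $\Theta$ if and only if*
$$\{\theta:\ \mu_j\in\mathbb R^d,\ \tau_j\in\operatorname{supp}\alpha,\ \eta=\eta_0\}\tag{2.1}$$
*is a limit set of $\Theta$ for some neutral $\alpha$ and some $\eta_0$.*

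**Proof:** *Sufficiency.* Since $(Q*\alpha)'=-g*\alpha=0$, the function $Q*\alpha$ is a positive constant. As $Q$ is positive and continuous, unit intervals have uniformly bounded $\alpha$-mass. The exponential tails of $Q$ then imply that all intervals of some fixed length have mass bounded below. In this part of the proof, constants may depend on $\alpha$.

Consider the prior with $\eta=\eta_0$, with $\tau_j$ distributed as $\alpha$ conditioned on $[-n,n]$, and with
$$\mu_j\mid\tau_j\sim N_d\big(0,(e^{2n+2}-e^{2\tau_j})I\big).$$
Under this prior, $(X_j,W)$ is independent of $(\tau_j,Y_j)$. For each $y$, apply Lemma 2.2 with
$$\Lambda=f(y-\tau)\alpha(d\tau),\quad z=y-\tau,\quad h=1_{\{|\tau|\le n\}},\quad h_0=1_{\{|y|\le n\}}.$$
Its hypotheses hold uniformly in $y$. Integrating in $y$ and using (1.1), we find that the Bayes risk is at least $R_0-C/\alpha([-n,n])$. This tends to $R_0$.

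For fixed $n$, this prior is a weak limit of finitely supported priors on translates $P\Theta$, all with $|\tau_j|\le n+1$. For these priors the actions may be confined to a fixed compact interval. The risk functions of estimators with values in that interval are uniformly bounded and equicontinuous on $\{|\tau_j|\le n+1\}$. Hence the Bayes risks converge. Since $G(P\Theta)=G(\Theta)$, we get $G(\Theta)=0$.

*Necessity.* We pass to a limit of priors, in the manner of Sacks [16], after recentering them at suitable data points.

*Step 1: a limiting measure.* By Lemma 2.1 there are priors $\pi_n$ on $\Theta$ with $J(\pi_n)\to0$. By the Cauchy–Schwarz inequality, $\epsilon_n=\int|q_{\pi_n}|\to0$. Define
$$\kappa_0(\mu,\tau)=\frac{(1+e^\tau)^{-d}}{1+\tau^2}\Big(1+\frac{|\mu|}{1+e^\tau}\Big)^{-d-1},\qquad \kappa(\theta)=\prod_i\kappa_0(\mu_i,\tau_i).$$
The function $\kappa$ is Lebesgue integrable. By (1.1) and the form of the chi-square densities, $\omega(y_j-\tau_j)p_\theta(P)/\kappa(\theta)$ tends to zero as $\theta$ leaves compact sets, locally uniformly in $P$.

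For $P=(x_i,y_i)_{i\le m}$, let $\pi^P$ be the image of $\pi$ under $\theta\mapsto P^{-1}\theta$, multiplied by $e^{-d\sum y_i}$. For a prior $\pi$, direct substitution gives
$$p_{\pi^P}(P')=p_\pi(PP'),\qquad q_{\pi^P}(P')=q_\pi(PP'),\qquad \int\pi^P(\kappa)\,dP=\int\kappa.$$
Let $\mathcal N$ be the standard normal law on $H^m$. By right invariance, $\iint|q_{\pi_n^P}|\,d\mathcal N\,dP=\epsilon_n$. Markov's inequality under the density $p_{\pi_n}$ now gives a point $P_n$ for which $\Pi_n=\pi_n^{P_n}/p_{\pi_n}(P_n)$ satisfies
$$p_{\Pi_n}(0)=1,\qquad \Pi_n(\kappa)\le3\int\kappa,\qquad \int|q_{\Pi_n}|\,d\mathcal N\le3\epsilon_n.$$

Along a subsequence, $\kappa\Pi_n$ converges to a finite measure $\kappa\Pi$ against continuous functions vanishing at infinity. Then $p_\Pi(0)=1$, so $\Pi\ne0$. Fatou's lemma and continuity give $q_\Pi\equiv0$. Moreover, $\operatorname{supp}\Pi$ is a limit set of $\Theta$.

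*Step 2: removing the other populations.* Disintegrate $\Pi$ as $\Pi_\eta(d\mu_j,d\tau_j)\,\Xi(d\eta)$, with $\Pi_\eta(\kappa_0)=1$. For all $x,y,w$,
$$\int q_{\Pi_\eta}(x,y)\,p_\eta(w)\,\Xi(d\eta)=0,$$
and the integral converges absolutely. Up to a positive factor, this is a Laplace transform in the variables $(X_i,S_i+|X_i|^2)_{i\ne j}$, which range over an open set. By uniqueness of Laplace transforms, $q_{\Pi_\eta}(x,y)=0$ for almost every $\eta$.

Using rational $(x,y)$ and continuity, we can choose $\eta_0$ such that $\Pi'=\Pi_{\eta_0}$ satisfies $\operatorname{supp}\Pi'\times\{\eta_0\}\subset\operatorname{supp}\Pi$ and
$$\int g(y-\tau)\phi_\tau(x-\mu)\,\Pi'(d\mu,d\tau)=0\quad\text{for all }x,y.\tag{2.2}$$

*Step 3: the mean is uniformly distributed.* Let $\psi$ have Fourier transform in $C_c^\infty(\mathbb R^d\setminus\{0\})$. Let $\alpha_\psi$ be the $\tau$-marginal of $(\psi*\phi_\tau)(\mu)\,\Pi'(d\mu,d\tau)$. Since $|\psi|*\phi_\tau\le C_\psi(1+\tau^2)\kappa_0$, we may integrate (2.2) against $\psi(x)$. This gives $g*\alpha_\psi=0$.

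Because $\hat\psi$ vanishes near the origin, Fourier inversion gives
$$|(\psi*\phi_\tau)(\mu)|\le C_\psi\exp(-c_\psi e^{2\tau})(1+|\mu|)^{-d-1}.$$
Thus $e^\tau\alpha_\psi$ is a finite complex measure, and its convolution with $e^zg(z)$ is zero. The Fourier transform of $e^zg(z)$ is real analytic and not identically zero, so its zeros are isolated. It follows that $\alpha_\psi=0$.

Disintegrate $\Pi'$ with respect to $\tau$, and let $\psi$ run through a countable dense family. Almost every conditional measure then has Fourier transform supported at the origin, so it has a polynomial density. It also integrates $(1+|\mu|)^{-d-1}$, so that polynomial is constant. Hence $\Pi'=d\mu\otimes\alpha$ for some $\alpha$. By (2.2) and $\Pi'(\kappa_0)=1$, the measure $\alpha$ is neutral. The set (2.1) lies in $\operatorname{supp}\Pi$, and is therefore a limit set. ∎

The equation $Q*\alpha=\text{constant}$ says that weighted translates of $Q$ tile the line. Such equations are governed by zeros of the Fourier transform; see [9]. A related convolution equation for priors appears in [2].

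**Corollary 2.4.** *Under $L_1$, $L_2$ or $L_3$, Theorem 2.3 holds with $\operatorname{supp}\alpha$ replaced by $\mathbb R$. Under $L_4$, it holds with $\operatorname{supp}\alpha$ replaced by $\frac a{\nu_j+2}\mathbb Z$.*

**Proof:** Let $f_n$ be the density of $\frac12\log\chi_n^2+\frac1k\log c_0$. Its Fourier transform never vanishes, because the gamma function has no zeros.

For $L_1,L_2,L_3$, the function $g$ is a nonzero multiple of $f_{n'}-f_n$, where $(n,n')$ is respectively
$$(\nu_j+k,\ \nu_j+2k),\qquad(\nu_j,\ \nu_j+k),\qquad(\nu_j-k,\ \nu_j+k).$$
A $\chi^2_n$ variable is the product of a $\chi^2_{n'}$ variable and an independent beta variable $B$. So $\hat g(s)$ is a multiple of $\hat f_{n'}(s)(1-EB^{is/2})$, which vanishes only at $s=0$. The Fourier transform of a neutral measure is therefore supported at $0$. Since unit intervals have bounded mass, the measure is a multiple of Lebesgue measure.

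For $L_4$, substituting the value of $c_0$ shows that $g(z)$ is a nonzero multiple of
$$f_{\nu_j+2}\big(z-\tfrac a{\nu_j+2}\big)-f_{\nu_j+2}(z).$$
So the neutral measures are exactly the nonzero locally finite measures invariant under translation by $a/(\nu_j+2)$. Their supports contain a translate of the stated lattice, and counting measure on that lattice is one of them. ∎

**Example 2.1.**

(i) Suppose that the only restriction is $\sigma_j\in\{e^{an/(\nu_j+2)}:n\in\mathbb Z\}$. The BAEE is minimax under $L_4$, but not under $L_1$, $L_2$ or $L_3$.

(ii) A bound on $|\mu_j|/\sigma_j$ gives $G>0$ under every loss considered here. In a limit set, the values of $\mu_j$ at fixed $\tau_j$ are then bounded.

(iii) A bound on $|\log(\sigma_j/\sigma_i)|$ for some $i\ne j$ also gives $G>0$, because neutral measures have unbounded support.

## 3. Improved estimation of $\sigma_j^k$ when the variances are ordered and $\mu\in A$

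Let $\prec$ be any strict partial order on $\{1,\dots,m\}$, possibly empty. Let $A\subset(\mathbb R^d)^m$ be any nonempty set. We consider
$$\Theta_A=\{\theta:\ (\mu_1,\dots,\mu_m)\in A,\ \ \sigma_i\le\sigma_{i'}\text{ whenever }i\prec i'\}.$$

For a function $u(x,y)$ on $H$, put $Du=(e^y\nabla_xu,\partial_yu)$. Let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure. For a positive 1-Lipschitz function $\rho$ on $\mathbb R^d$, define
$$\lambda(\rho)=\inf\Big\{\frac{\|Du\|^2}{\|u\|^2}:\ u(x,y)=0\text{ whenever }e^y\le\rho(x)\Big\}.$$
The infimum is over nonzero Lipschitz functions with compact support. Cutting off first in $y$ and then in $x$ shows that it is unchanged if all locally Lipschitz $u\in L^2$ are allowed. A left translate of a fixed bump function gives $\lambda(\rho)\le C$.

The substitution $u=e^{-dy/2}\tilde u$ identifies $\lambda(\rho)+d^2/4$ with the bottom of the Dirichlet spectrum of the hyperbolic Laplacian on $\{\sigma>\rho(\mu)\}$.

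For $x=(x_i)_{i\prec j}$ and $r>0$, put
$$A_{x,r}=\{\mu_j:\ \mu\in A,\ |\mu_i-x_i|\le r\text{ for all }i\prec j\},\qquad \rho_{x,r}=\max\{r,\operatorname{dist}(\cdot,A_{x,r})\}.$$
Thus $A_{x,r}$ contains the values of $\mu_j$ that remain possible when the means of the more precise populations are known to within $r$. Define
$$\lambda_j(A)=\inf\{\lambda(\rho_{x,r}):\ A_{x,r}\ne\emptyset\}.$$

**Theorem 3.1.** *There are positive constants $c,C$, depending only on $m,d,k,L$ and the $\nu_i$, such that for every partial order and every nonempty $A$,*
$$c\,\lambda_j(A)\le G(\Theta_A)\le C\,\lambda_j(A).$$

We need one inequality and two lemmas. For $\gamma=(\xi,z)$, write $\gamma=(0,s)(e^{-s}\xi,0)(0,z-s)$ with $s=\log(1+|\xi|)$. Integrating along these three moves and using right invariance gives
$$\|u(\cdot\,\gamma)-u\|\le\big(1+|z|+2\log(1+|\xi|)\big)\|Du\|.\tag{3.1}$$

**Lemma 3.2.** *If $\rho\ge r>0$, $N>1$ and $\lambda(\rho)\log^2N<1/4$, then $\lambda(\max\{\rho,Nr\})\le12\lambda(\rho)$.*

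**Proof:** A test function $u$ for $\rho$ vanishes for $y\le\log r$. Hence
$$\int_{y\le\log r+2\log N}u^2\le2\log^2N\,\|Du\|^2.$$
Let $\chi(y)=\min\{1,(y-\log(Nr))_+/\log N\}$. Then
$$\|D(\chi u)\|\le(1+\sqrt2)\|Du\|,\qquad \|\chi u\|^2\ge\|u\|^2-2\log^2N\,\|Du\|^2.$$
Apply this to a minimizing sequence. ∎

**Lemma 3.3.** *Let $\rho$ be positive and 1-Lipschitz. Let $\pi$ be a finitely supported measure on $\{(\mu,\tau)\in H:e^\tau\ge\rho(\mu)\}$, with total mass $|\pi|$. Then $J(\pi)\ge c\,\lambda(\rho)|\pi|$.*

Lemma 3.3 is proved in the Appendix. The idea of relating a Bayes risk difference to the Dirichlet integral of the square root of a marginal density is due to Brown [6]. The difficulty here is that $J$ controls only the derivative in the scale direction, while $\lambda$ involves the full gradient.

### 3.1. Proof of the lower bound

Write $\lambda=\lambda_j(A)$, and assume $\lambda>0$. By Lemma 2.1, it suffices to show that $J(\pi)\ge c\lambda$ for every finitely supported prior $\pi$ on $\Theta_A$. Let $\pi_w$ be the $(\mu_j,\tau_j)$-marginal of $p_\eta(w)\pi(d\theta)$. Then
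$$J(\pi)=\int J(\pi_w)\,dw,\qquad \int|\pi_w|\,dw=1.$$
If $j$ has no predecessor, let $r$ be the least value of $\sigma_j$ in the support of $\pi$. Lemma 3.3, applied to each $\pi_w$, gives the claim.

Otherwise, let $N$ be large, and set $x=(X_i)_{i\prec j}$ and $r=N\max_{i\prec j}\sqrt{S_i}$. Consider the event
$$|X_i-\mu_i|\le r\ \text{ for all }i\prec j,\qquad r\le N^2\sigma_j.$$
Since $\nu_i\ge1$ and $\sigma_i\le\sigma_j$ for $i\prec j$, it has probability at least $1-C/N$ at every $\theta\in\Theta_A$. Split $\pi_w=\pi'_w+\pi''_w$ according to whether the event holds or fails. Then $\int|\pi''_w|\,dw\le C/N$.

When $\pi_w'\neq0$, Lemma 3.3 applies to it with $\rho=\max\{r/N^2,\operatorname{dist}(\cdot,A_{x,r})\}$. Lemma 3.2, with $N^2$ in place of $N$, gives
$$\lambda(\rho)\ge\min\{\lambda/12,\ 1/(16\log^2N)\}.$$

Mark the quantities belonging to $\pi'_w$ and $\pi''_w$ with primes. Treating the cases $\bar p''\le\bar p'$ and $\bar p''>\bar p'$ separately gives
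$$q'^2/\bar p'\le4q^2/\bar p+2\bar p''.$$
So $J(\pi'_w)\le4J(\pi_w)+C|\pi''_w|$. Integration in $w$ yields
$$c\min\{\lambda,\log^{-2}N\}(1-C/N)\le J(\pi)+C/N.$$
Take $N=C_2/\lambda$ with $C_2$ a sufficiently large constant. Since $\lambda\le C$, the term $C/N$ can be absorbed on the left, and $\log^{-2}N\ge c\lambda$. Thus $J(\pi)\ge c\lambda$. ∎

### 3.2. Proof of the upper bound

Let $\lambda'>\lambda_j(A)$. Since $G\le R_0$, we may assume that $\lambda'$ is small. Choose $x,r$ such that $\rho=\rho_{x,r}$ has $\lambda(\rho)<\lambda'$, and put $N=1/\lambda'$. By Lemma 3.2 there is a compactly supported Lipschitz function $u\ge0$ with
$$\|u\|=1,\qquad\|Du\|^2\le12\lambda',\qquad u(t,\tau)=0\ \text{ if }e^\tau\le\max\{\rho(t),Nr\}.$$

For each $t$ in the projection of its support, choose $\mu(t)\in A$ such that
$$|\mu_j(t)-t|<2\rho(t),\qquad|\mu_i(t)-x_i|\le r\quad(i\prec j).$$
By compactness, $\mu(t)$ can be chosen measurable with finitely many values.

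Define a prior as follows. Draw $(t,\tau)$ from the density $u^2$, and take the means to be $\mu(t)$. Set $\sigma_j=e^\tau$, set $\sigma_i=Nr$ for $i\prec j$, and set every other $\sigma_i$ equal to a constant $s$. For large $s$, this prior is supported on $\Theta_A$. Also for large $s$, the density $p^t$ of $W$ is within squared Hellinger distance $C/N^2$ of one fixed density $p^*$.

Put $P=(X_j,Y_j)$, $\gamma=(\xi,z)=(t,\tau)^{-1}P$ and $\xi_0=e^{-\tau}(\mu_j(t)-t)$. By right invariance, the joint density of $(P,\gamma,W)$ is
$$u^2(t,\tau)\,\phi_0(\xi-\xi_0)f(z)\,p^t(w),\qquad(t,\tau)=P\gamma^{-1}.$$
For fixed $(P,w)$, apply Lemma 2.2 with $\Lambda=\phi_0(\xi)f(z)\,d\xi\,dz$ and
$$h=u(t,\tau)\sqrt{p^t(w)\phi_0(\xi-\xi_0)/\phi_0(\xi)},\qquad h_0=u(P)\sqrt{p^*(w)}.$$
A Bayes risk is at most the minimax risk. Integrating over $(P,w)$ therefore gives
$$G(\Theta_A)\le C\int\|u(\cdot\,\gamma)-u\|^2\omega(z)\,\Lambda(d\gamma)+C\int u^2\big(|\xi_0|^2+N^{-2}\big)\,dt\,d\tau.$$
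The first term is at most $C\|Du\|^2$, by (3.1) and (1.1). For the second, note that $|\xi_0|\le2\rho(t)e^{-\tau}$ and
$$u^2(t,\log\rho(t)+v)\le v\int(\partial_\tau u(t,\tau))^2d\tau,\qquad v\ge0.$$
Hence $\int u^2|\xi_0|^2\le C\|Du\|^2$. We conclude that $G(\Theta_A)\le C\lambda'$. Letting $\lambda'\downarrow\lambda_j(A)$ completes the proof of Theorem 3.1. ∎

### 3.3. Improved estimation when the set of means is porous

Put
$$\Delta_x(t)=\inf_{\mu\in A}\max\{|\mu_j-t|,\ |\mu_i-x_i|\ (i\prec j)\},\qquad \varepsilon_j(A)=\inf_{x,I}\ \max_{t\in I}\frac{\Delta_x(t)}{|I|}.$$
Here $I$ ranges over closed axis-parallel cubes in $\mathbb R^d$, and $|I|$ is the side length. Always $\varepsilon_j(A)\le\sqrt d/2$.

We call $A$ *porous in direction $j$* if $\varepsilon_j(A)>0$. When $j$ has no predecessor, this is the usual porosity of the set of possible values of $\mu_j$. It is then equivalent to that set having Assouad dimension less than $d$ [13].

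**Corollary 3.4.** *With $\varepsilon=\varepsilon_j(A)$,*
$$c\,\varepsilon^d\le G(\Theta_A)\le\frac C{\log^2(e+1/\varepsilon)},$$
*where the right side is zero if $\varepsilon=0$. In particular, the BAEE of $\sigma_j^k$ fails to be minimax on $\Theta_A$ if and only if $A$ is porous in direction $j$.*

**Proof:** By Theorem 3.1, it is enough to bound $\lambda_j(A)$.

For the upper bound we may assume that $\varepsilon$ is small. Let $\varepsilon'>\varepsilon$ be small. Choose $x,I$ with $\Delta_x<r:=\varepsilon'|I|$ on $I$. Then $\rho_{x,r}=r$ on $I$. Put $T=\log(1/\varepsilon')$. Take the product of a fixed bump rescaled to $I$ and one arch of a sine on $[\log r,\log|I|]$. Its Rayleigh quotient is at most $\pi^2/T^2+C/T^3$.

For the lower bound we use a chaining argument of the kind common in proofs of Hardy inequalities. Let $\varepsilon>0$, and let $u$ be a test function for $\rho=\rho_{x,r}$. Note that $\rho\ge\Delta_x$.

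For a dyadic cube $I$, let $B_I=I\times[\log|I|,\log(2|I|)]$. These boxes tile $H$. Let $u_I$ be the mean of $u$ on $B_I$, and put $E_I=\int_{B_I}|Du|^2$. For a child $I'$ of $I$, the Poincaré inequality and scaling give
$$\int_{B_I}u^2\le C|I|^du_I^2+CE_I,\qquad |I|^d(u_I-u_{I'})^2\le C(E_I+E_{I'}).$$

Let $n$ be the least integer with $(2+\sqrt d)2^{-n}\le\varepsilon$. Each $I$ contains a point where $\rho\ge\varepsilon|I|$. Choose successive dyadic cubes $I=I_0\supset\dots\supset I_n$ containing that point. Then $u=0$ on $B_{I_n}$, so
$$|I|^{d/2}|u_I|\le C\sum_{l=0}^n2^{ld/2}E_{I_l}^{1/2}.$$
For each $l$, the map $I\mapsto I_l$ is injective. Minkowski's inequality in the sum over $I$ gives
$$\|u\|\le C2^{nd/2}\|Du\|\le C\varepsilon^{-d/2}\|Du\|.\qquad∎$$

### 3.4. Improved estimation when the set of means is convex

**Corollary 3.5.** *Let $A$ be convex. Then $G(\Theta_A)>0$ if and only if an identity*
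$$\langle b_j,\mu_j\rangle=b_0+\sum_{i\prec j}\langle b_i,\mu_i\rangle,\qquad b_j\ne0,$$
*holds on $A$.*

**Proof:** Suppose that such an identity holds. For fixed $x$, the difference of its two sides has absolute value at least $|b_j||I|/2$ somewhere on each cube $I$. Hence $\varepsilon_j(A)>0$.

Suppose that there is no such identity. Project $A$ onto the coordinates $j$ and $i\prec j$. The affine hull of the projection is invariant under all translations of $\mu_j$. A relative interior point therefore provides $x$ and $I$ with $\Delta_x=0$ on $I$, so $\varepsilon_j(A)=0$. Now apply Corollary 3.4. ∎

## 4. Examples

In this section $d=1$.

**Example 4.1.** Let $m=2$ and $\sigma_1\le\sigma_2$. Both statements below follow from Corollary 3.5.

(i) If the means are unrestricted, nonnegative or ordered, both BAEEs are minimax. Hence, in the three settings of [15], every estimator that dominates the BAEE is minimax, and the infimum of its RRI is zero.

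(ii) If the populations have a common mean, as in [8], the BAEE of $\sigma_1^k$ is minimax and that of $\sigma_2^k$ is not. If the ordering of the variances is dropped, both are minimax.

The next two examples show that neither bound in Corollary 3.4 can be improved when $d=1$. In both, $j$ has no predecessor, and $A'$ is the set of possible values of $\mu_j$.

**Example 4.2.** If $A'=\{1,\dots,N\}$ with $N\ge2$, then $\varepsilon_j\asymp1/N$ and
$$G\asymp1/\log^2N.$$
Only the lower bound on $G$ needs proof. Every interval with $|I|\le1/2$ or $|I|\ge3N$ contains a point at distance at least $c|I|$ from $A'$. The chaining argument therefore bounds the integral of $u^2$ over $\{y\le0\}\cup\{y\ge\log(6N)\}$ by $C\|Du\|^2$. Integration in $y$ bounds the remaining part by
$$C\log N\int_{-1\le y\le0}u^2+C\log^2N\,\|Du\|^2.$$

**Example 4.3.** Let $A'\subset[0,1]$ be the Cantor set formed by repeatedly deleting the middle fraction $s\in(0,1/3]$. Then
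$$G\asymp\varepsilon_j\asymp s\asymp1-\dim A'.$$

To see this, consider an interval $I$. If its middle third misses $A'$, or if $|I|\ge3$, it contains a point at distance at least $|I|/6$ from $A'$. Otherwise it contains a construction interval of length at least $|I|/9$, together with that interval's central gap. Thus $\varepsilon_j\ge s/18$.

For the upper bound, use the test function
$$u(t,y)=\min\{1,(y-\log\operatorname{dist}(t,A'))_+\}\,\sin(-\pi sy)\,1_{\{-1/s\le y\le0\}}.$$
It is supported in $-1\le t\le2$. For each $t$, the first factor varies only on a $y$-interval of length one, where $D$ of that factor is bounded. Hence $\|Du\|^2\le C$.

Take $n=\lceil(1+1/s)/\log2\rceil$. The $n$th stage of the construction has measure $(1-s)^n\ge c$, and the first factor equals one on it for $y\ge-1/s$. So $\|u\|^2\ge c/s$, and $\lambda_j(A)\le Cs$.

## 5. Conclusions

For the losses considered here, Theorem 2.3 characterizes the restrictions under which the BAEE of $\sigma_j^k$ remains minimax. For ordered variances and arbitrary sets of means, Theorem 3.1 gives the order of the best guaranteed improvement. An ordering of the variances never lowers the minimax risk by itself. It can do so when the means are linked, because a more precise sample then helps to locate the mean of a less precise one.

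The constants in Theorem 3.1 are not sharp, and we do not claim that they are uniform in the dimension or the sample sizes. The improving estimators are obtained from a minimax theorem and are not given in closed form.

## 6. Appendix: proof of Lemma 3.3

We may assume $\pi\ne0$. Write $J=J(\pi)$, and let $\|\cdot\|_F$ be the $L^2$ norm on a set $F\subset H$. We construct a test function for $\lambda(\rho)$ from a smoothed marginal density.

*Step 1: smoothing in scale.* Put $b_0(z)=\min\{e^{\beta z},e^{-(d+3)z}\}$ and $b=b_0*Q$. The logarithmic slope of $b_0$ lies in $[-d-3,\beta]$. Together with (1.1), this gives
$$b\asymp b_0,\qquad b_0*(\omega f)\le Cb,\qquad -(d+3)b\le b'\le\beta b.$$
For $\theta=(\mu,\tau)$, define
$$M_\theta(x,y)=b(y-\tau)\phi_\tau(x-\mu),\qquad M=\int M_\theta\,d\pi,\qquad u=\sqrt M.$$
Then $\|u\|^2=|\pi|\int b$. With convolution in $y$, we have $\partial_yM=-b_0*q_\pi$. The Cauchy–Schwarz inequality gives
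$$(\partial_yM)^2\le CM\cdot\big(b_0*(q_\pi^2/\bar p_\pi)\big).$$
Therefore
$$\|\partial_yu\|^2\le CJ.\tag{6.1}$$

*Step 2: a regular majorant.* Let $\gamma=(\xi,-T)$ be a random element of $H$. Here $\xi$ has density proportional to $(1+|\xi|)^{-d-1}$, and $T$ is an independent standard exponential variable. Put
$$\mathcal TF(P)=EF(P\gamma),\qquad U=\sqrt{\mathcal TM}.$$
By right invariance, $\|U\|=\|u\|$.

Write $z=y-\tau$ and $\zeta=e^{-\tau}|x-\mu|$. We claim that
$$(1+e^{2z}\zeta^2)M_\theta\le C\,\mathcal TM_\theta,\qquad\text{and}\qquad M_\theta\le Ce^{-\zeta^2/4}\,\mathcal TM_\theta\ \text{ if }z>0.\tag{6.2}$$
For $z\le0$, restrict the expectation to $T\le1$ and $|\xi|\le1$. Averaging over $\pm\xi$ produces the factor $\cosh(e^{z-\tau}\langle\xi,x-\mu\rangle)$, which proves the first bound.

For $z>0$, restrict to $z\le T\le z+1$ and $|x+e^y\xi-\mu|\le e^\tau$. This gives
$$\mathcal TM_\theta\ge ce^{-(d+1)z-d\tau}(2+\zeta)^{-d-1}.$$
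Since $M_\theta\le Ce^{-(d+3)z-d\tau-\zeta^2/2}$, both bounds follow.

By (6.2) and the Cauchy–Schwarz inequality,
$$e^y\big(|\nabla_xM|+|\nabla_x\partial_yM|\big)\le CuU.$$
Also $|\partial_yM|\le CM$. Hence
$$u+e^y|\nabla_xu|+e^y|\nabla_x\partial_yu|\le CU.\tag{6.3}$$

The horizontal kernel of $\mathcal T$ is proportional to $e^{-dy}(1+e^{-y}|x-x'|)^{-d-1}$. Its logarithmic derivative is at most $(d+1)e^{-y}$ in norm in $x$, and at most $1$ in $y$. Since $\partial_yM\le M/2$, we obtain
$$e^y|\nabla_xU|\le CU,\qquad U(x,y+t)\le e^{3t/4}U(x,y)\quad(t\ge0).\tag{6.4}$$

*Step 3: a nearby function with small full gradient.* Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ on $[-1,1]$ and $|\chi|\le2$. Put $\Phi(h,\vartheta)=\vartheta\chi(h/\vartheta)$ for $\vartheta>0$. Then $|\Phi|\le2\min\{\vartheta,|h|\}$. The functions $\partial_h\Phi-1$ and $\partial_\vartheta\Phi$ are bounded, and they vanish unless $|h|>\vartheta$.

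Define
$$\vartheta=\vartheta(x,y,s)=\tfrac1{48}e^{y-s}U(x,s),\qquad v(x,y)=u(x,y)+\int_y^\infty\Phi\big(\partial_su(x,s),\vartheta\big)\,ds.$$
By (6.4), $\vartheta(x,y,s')\le e^{-(s'-s)/4}\vartheta(x,y,s)$ for $s'\ge s$. Thus
$$|v-u|\le U/6.\tag{6.5}$$

The bounds (6.3) and (6.4) justify differentiation under the integral. They also give $\nabla_xu(x,y)=-\int_y^\infty\nabla_x\partial_su\,ds$. Consequently,
$$\nabla_xv=\int_y^\infty\big[(\partial_h\Phi-1)\nabla_x\partial_su+\partial_\vartheta\Phi\,\nabla_x\vartheta\big]ds,$$
$$\partial_yv=\partial_yu-\Phi(\partial_yu,U/48)+\int_y^\infty\vartheta\,\partial_\vartheta\Phi\,ds.$$
Using (6.3) and (6.4) again,
$$|Dv|\le C|\partial_yu|+CV,\qquad V(x,y)=\int_y^\infty\vartheta\,1_{\{\vartheta<|\partial_su|\}}\,ds.$$

Write $V^2$ as twice an integral over $y\le s\le s'$. The geometric decay of $\vartheta$ gives
$$V^2\le8\int_y^\infty\vartheta^2\,1_{\{\vartheta<|\partial_su|\}}\,ds.$$
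For fixed $(x,s)$, the quantity $\vartheta$ is proportional to $e^y$. So the integral over $y$ of the last integrand is at most $(\partial_su)^2/2$. Hence $\|V\|^2\le4\|\partial_yu\|^2$, and (6.1) gives
$$\|Dv\|\le C\sqrt J.\tag{6.6}$$

*Step 4: comparison of $U$ with $u$.* We show that, for every Borel set $F$,
$$\|U\|_F\le2\|u\|_F+C\sqrt J.\tag{6.7}$$
Let $\Gamma_n$ be a product of $n$ independent copies of $\gamma$, and put
$$I_n^2=E\|u(\cdot\,\Gamma_n)\|_F^2.$$
Then $I_0=\|u\|_F$, $I_1=\|U\|_F$ and $E\|U(\cdot\,\Gamma_n)\|_F^2=I_{n+1}^2$. By (3.1) and (6.6),
$$E\|v(\cdot\,\Gamma_n)-v\|^2\le Cn^2J.$$
Applying (6.5) at $P$ and at $P\Gamma_n$ gives
$$I_n\le I_0+\tfrac16(I_1+I_{n+1})+Cn\sqrt J.$$
The number $I^*=\sup_{n\ge1}I_n/n$ is finite, because $I_n\le\|u\|$. Dividing by $n$ gives $I^*\le I_0+I^*/2+C\sqrt J$. This proves (6.7).

*Step 5: the mass below the graph of $\rho$.* Let $F_t=\{(x,y):y\le\log\rho(x)-t\}$. Take $t>0$, $(x,y)\in F_t$ and $\theta\in\operatorname{supp}\pi$.

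If $\tau\ge y$, then $M_\theta(x,y-t)\le Ce^{-\beta t}M_\theta(x,y)$.

If $\tau<y$, then $|x-\mu|\ge\rho(x)-\rho(\mu)\ge e^{y+t}-e^\tau$, so $\zeta\ge e^t-1$. In this case we use $M_\theta(x,y-t)\le e^{(d+3)t}M_\theta(x,y)$.

In both cases (6.2) gives
$$M_\theta(x,y-t)\le\epsilon(t)^2\,\mathcal TM_\theta(x,y),\qquad \epsilon(t)^2=C\big(e^{-\beta t}+e^{(d+3)t-(e^t-1)^2/4}\big).$$
Thus $\|u\|_{F_{2t}}\le\epsilon(t)\|U\|_{F_t}$. Translation in $y$, together with (6.1) and (6.7), now gives
$$\|u\|_{F_t}\le\|u\|_{F_{2t}}+Ct\sqrt J\le2\epsilon(t)\|u\|_{F_t}+C(t+\epsilon(t))\sqrt J.$$
Fix $t$ with $\epsilon(t)\le1/4$. Then $\|u\|_{F_t}\le C\sqrt J$. Another translation in $y$ gives the same bound on $F_{-1}$. By (6.5) and (6.7),
$$\|v\|_{F_{-1}}\le C\sqrt J.\tag{6.8}$$

*Step 6: the test function.* Let $\chi_1=\min\{1,(y-\log\rho(x))_+\}$. This function vanishes on $F_0$, equals one outside $F_{-1}$, and satisfies $|D\chi_1|\le C$. By (6.5), (6.6) and (6.8),
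$$\|D(\chi_1v)\|\le C\sqrt J,\qquad\|\chi_1v\|\ge\tfrac56\|u\|-C\sqrt J.$$
The function $\chi_1v$ is allowed in the definition of $\lambda(\rho)$, unless it is zero. In either case $\sqrt{\lambda(\rho)}\,\|\chi_1v\|\le C\sqrt J$. Since $\lambda(\rho)\le C$, it follows that $\lambda(\rho)\|u\|^2\le CJ$. As $\|u\|^2=|\pi|\int b$, the lemma is proved. ∎

## References

1. Bajpai, S. and Patra, L. K. (2026). Estimating ordered variance of two scale mixture of normal distributions. arXiv:2601.19868.
2. Barnes, L. P., Dytso, A., Liu, J. and Poor, H. V. (2024). $L^1$ estimation: on the optimality of linear estimators. *IEEE Trans. Inform. Theory* 70.
3. Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.
4. Blumenthal, S. and Cohen, A. (1968). Estimation of two ordered translation parameters. *Ann. Math. Statist.* 39, 517–530.
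5. Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. *Ann. Statist.* 2, 21–38.
6. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.
7. Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39, 42–47.
8. Jana, N. and Chakraborty, A. (2022). Estimation of order restricted standard deviations of normal populations with a common mean. *Statistics* 56, 867–890.
9. Kolountzakis, M. N. and Lagarias, J. C. (1996). Structure of tilings of the line by a function. *Duke Math. J.* 82, 653–678.
10. Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *Ann. Statist.* 22, 290–299.
11. Kubokawa, T. (2004). Minimaxity in estimation of restricted parameters. *J. Japan Statist. Soc.* 34, 229–253.
12. Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25, 552–568.
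13. Luukkainen, J. (1998). Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. *J. Korean Math. Soc.* 35, 23–76.
14. Marchand, É. and Strawderman, W. E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli* 18, 635–643.
15. Mondal, S. and Patra, L. K. (2024). Improved estimation of the positive powers ordered restricted standard deviation of two normal populations. arXiv:2412.05620.
16. Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* 34, 751–768.
17. Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16, 155–160.
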